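# Distribution-free pointwise consistency of kernel regression in doubling metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free pointwise convergence of the window regression estimate rests on the differentiation of arbitrary measures by balls, which fails already in the Heisenberg group. We prove that the Gaussian, exponential and Epanechnikov kernels are free of this limitation. On every doubling metric space, their averages satisfy a weak type maximal inequality and the Lebesgue differentiation theorem for every probability measure. The regression estimate therefore converges in probability at almost every point if $E|Y|<\infty$, $h\to0$ and $nh^d\to\infty$, where $d$ is a volume growth exponent of the space. We also prove two converses for bandwidths with $h(n+1)/h(n)\to1$. For a nonincreasing kernel, a tail condition and a Dini condition are together necessary and sufficient for consistency on all spaces with exponent $d$. For the three kernels above and slowly decreasing bandwidths, consistency on a complete separable space survives all small bi-Lipschitz changes of the metric if and only if the space is a countable union of doubling sets.

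*AMS 2020 subject classifications.* Primary 62G08; secondary 28A15, 42B25.

*Key words and phrases.* Kernel estimate, universal consistency, differentiation of measures, doubling space.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X$ in a separable metric space $(S,\rho)$ and $Y$ real. Nothing is assumed about the distribution $\mu$ of $X$. The regression $m(x)=E\{Y\mid X=x\}$ is estimated by

$$m_n(x)=\sum_{i=1}^nY_iK_h(x,X_i)\Big/\sum_{i=1}^nK_h(x,X_i),\qquad K_h(x,y)=H(\rho(x,y)/h),$$

where $h=h(n)>0$ and $0/0=0$. Throughout, $H:[0,\infty)\to[0,1]$ is nonincreasing and left continuous, with $H(0)=H(0+)=1$.

For $S=R^d$, $E|Y|<\infty$ and

$$h(n)\to0,\qquad nh^d(n)\to\infty,\tag{1}$$

Devroye [3] proved consistency at almost all $(\mu)$ points for the window kernel $H=I_{[0,1]}$. Greblicki, Krzyżak and Pawlak [5] admitted every $H$ with $t^dH(t)\to0$. They wrote the kernel average as a mixture of averages over balls and applied the Lebesgue–Besicovitch differentiation theorem. By this method a kernel is shown to work only where the window works.

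Outside $R^d$ this is a severe restriction. Preiss [14] showed that balls in a complete separable space differentiate all finite measures exactly when the metric is $\sigma$-finite dimensional in the sense of Nagata. This fails for the usual distances on the Heisenberg group, and for every homogeneous distance on a Carnot group of step at least three; see Le Donne and Rigot [10]. Pestov [13] recently proved that the same condition characterizes universal consistency of the $k$-nearest neighbor rule. Results on kernel estimates in metric spaces, such as [1] and [4], take a differentiation property as a hypothesis on the unknown distribution.

A set is *doubling* if each of its balls can be covered by a bounded number of balls of half the radius. For an arbitrary measure on a doubling space, ball averages converge in $L_1$ (Aldaz [2]). They also converge almost everywhere along balls selected according to the measure (Hytönen [8]). A maximal inequality holds if the ball in the denominator is enlarged (Nazarov, Treil and Volberg [12]). None of these facts gives pointwise convergence for the Gaussian kernel or for a kernel of bounded support.

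We show that, in doubling spaces, the obstruction is the sharp edge of the window. The Gaussian, exponential and Epanechnikov kernels differentiate every measure, even where balls do not.

Let $B(x,r)$ denote the closed ball and let $d>0$. Call a Borel set $A\subset S$ *$d$-homogeneous* if there are a Borel measure $\lambda$ on $S$ and a constant $C_0$ such that

$$0<\lambda(B(x,R))\le C_0(R/r)^d\lambda(B(x,r))<\infty,\qquad x\in A,\quad 0<r\le R.\tag{2}$$

The measure $\lambda$ only describes the geometry and has no relation to $\mu$. Examples are $R^d$ with any norm, compact subsets of $d$-dimensional Riemannian manifolds, and Carnot groups of homogeneous dimension $d$. Every complete doubling space carries a doubling measure (Luukkainen and Saksman [11]), and so is $d$-homogeneous for some $d$. An incomplete doubling space is handled by passing to its completion.

To state the conditions on the kernel, put

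$$V(t)=d\int_0^1s^{d-1}H(st)\,ds,\qquad q(t)=H(t)/V(t).\tag{3}$$

Thus $q(t)\le1$ compares the kernel at radius $t$ with its mean over a $d$-dimensional ball of that radius. The tail condition is

$$q(t)\to0\quad\text{as }t\to\infty.\tag{4}$$

It holds whenever $t^dH(t)\to0$. Next, let

$$\omega_\varepsilon(\delta)=\sup\{q(t):t>0,\ H((1+\delta)t)<\varepsilon H(t)\},\qquad\sup\emptyset=0.$$

This nondecreasing function of $\delta$ measures how large the kernel is where it falls steeply. The Dini condition is

$$\int_0^1\omega_\varepsilon(\delta)\,\frac{d\delta}{\delta}<\infty\quad\text{for some }\varepsilon\in(0,1).\tag{5}$$

The three kernels named above satisfy (4) and (5) for every $d$, while the window violates (5); see Section 5.

Under (4) and (5) we prove the differentiation theorem on $d$-homogeneous sets (Theorem 1) and deduce consistency (Theorems 2 and 3). For bandwidths with $h(n+1)/h(n)\to1$, Theorem 4 shows that both conditions are necessary, already for metrics on $R^d$ arbitrarily close to the Euclidean one. Theorem 5 is the corresponding converse for the space, for rapidly decreasing kernels.

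## 2. Preliminaries and lemmas

For $f\in L_1(\mu)$ write

$$u_h(x)=\int K_h(x,y)\,\mu(dy),\qquad U_hf(x)=\frac1{u_h(x)}\int K_h(x,y)f(y)\,\mu(dy).$$

We consider only points $x$ in the support of $\mu$. They form a set of full measure, and $u_h(x)>0$ there.

**THEOREM 1.** *Let $A$ be $d$-homogeneous and let $H$ satisfy (5). There is a constant $C$, depending only on $H$, $d$ and $C_0$, such that for all $\mu$, all $f\in L_1(\mu)$ and all $s>0$,*

$$\mu\Big\{x\in A:\sup_{h>0}U_h|f|(x)>s\Big\}\le\frac Cs\int|f|\,d\mu.\tag{6}$$

*If (4) holds as well, then for almost all $(\mu)$ $x\in A$,*

$$U_h\big(|f-f(x)|\big)(x)\to0\quad\text{as }h\to0.\tag{7}$$

The function $V$ is positive and nonincreasing, and $t^dV(t)$ is nondecreasing. We shall often use the following comparison. If a measure $\nu$ satisfies $\nu(B(x,r))\ge a(r/R)^d$ for $0<r\le R$, then

$$\int_{B(x,R)}K_h(x,y)\,\nu(dy)\ge aV(R/h).\tag{8}$$

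The same is true with both inequalities reversed. To see this, integrate over the level sets of $K_h(x,\cdot)$, which are open or closed balls centered at $x$.

Two lemmas are needed. The first replaces the covering theorem of Besicovitch. It is a boundedness principle of the kind proved by Ugaheri [16] for a fixed radial kernel in Euclidean space. Here the space is not Euclidean, and each center has its own bandwidth.

**LEMMA 1.** *Let $A$ be $d$-homogeneous and let (5) hold. Let $E\subset A$ be nonempty and closed in $S$, let $\sigma$ be a finite measure on $E$, and let $h:E\to(0,\infty)$ be Borel. Then the function*

$$\Phi(y)=\int_EK_{h(x)}(x,y)\,\sigma(dx)$$

*satisfies $\sup_S\Phi\le C_1\sup_E\Phi$, where $C_1$ depends only on $H$, $d$ and $C_0$.*

**PROOF.** Put $a=\sup_E\Phi$ and $M=\sup_S\Phi\le\sigma(E)<\infty$. Fix $y\notin E$, let $r>0$ be its distance from $E$, and choose $x_0\in E$ with $\rho(x_0,y)\le2r$. Divide $E$ into the sets

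$$E_l=\{x\in E:2^lr\le\rho(x,y)<2^{l+1}r\},\qquad l\ge0.$$

Let $\varepsilon$ be as in (5) and put $C_2=10^dC_0^2$. By (5) there is $l_0\ge1$ such that

$$C_2\sum_{l\ge l_0}\omega_\varepsilon(2^{1-l})\le\tfrac12 .$$

We split the centers $x$ into three classes.

The first class is $\bigcup_{l<l_0}E_l$. It lies in $B(x_0,2^{l_0+1}r)$. Choose in it a maximal family of points $z_j$ at mutual distances greater than $r$. The balls $B(z_j,r/2)$ are disjoint, so by (2) their number is at most some $N=N(l_0,d,C_0)$. Each $x$ in the class has $\rho(x,z_j)\le r\le\rho(x,y)$ for some $j$. Since $H$ is nonincreasing, the class contributes at most $\sum_j\Phi(z_j)\le Na$ to $\Phi(y)$.

The second class consists of the remaining $x$ for which $K_{h(x)}(x,x_0)\ge\varepsilon K_{h(x)}(x,y)$. It contributes at most $\Phi(x_0)/\varepsilon\le a/\varepsilon$.

Now let $x\in E_l$, $l\ge l_0$, belong to neither class. Put $R=\rho(x,y)$ and $t=R/h(x)$. Since $\rho(x,x_0)\le(1+2^{1-l})R$, we have $H((1+2^{1-l})t)<\varepsilon H(t)$. Hence

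$$K_{h(x)}(x,y)=q(t)V(t)\le\omega_\varepsilon(2^{1-l})V(t).\tag{9}$$

The ball $B_l=B(x_0,2^{l+3}r)$ does not depend on $x$, and $B(x,R)\subset B_l\subset B(x,10R)$. By (2) and (8),

$$V(t)\le\frac{C_0}{\lambda(B(x,R))}\int_{B(x,R)}K_{h(x)}(x,z)\,\lambda(dz)\le\frac{C_2}{\lambda(B_l)}\int_{B_l}K_{h(x)}(x,z)\,\lambda(dz).$$

Insert this in (9) and integrate with respect to $\sigma$. By Fubini's theorem, the centers of the third class in $E_l$ contribute at most

$$C_2\,\omega_\varepsilon(2^{1-l})\frac1{\lambda(B_l)}\int_{B_l}\Phi\,d\lambda\le C_2\,\omega_\varepsilon(2^{1-l})M.$$

Altogether, $\Phi(y)\le(N+1/\varepsilon)a+M/2$. This is also true for $y\in E$. Therefore $M\le2(N+1/\varepsilon)a$. ∎

The second lemma is the metric form of a lemma of Devroye [3].

**LEMMA 2.** *Let $A$ be $d$-homogeneous. For almost all $(\mu)$ $x\in A$ there is $c(x)>0$ such that $\mu(B(x,r))\ge c(x)r^d$ for $0<r\le1$.*

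**PROOF.** Fix $o\in A$ and $R,\eta>0$. Let $D$ be the set of $x\in A\cap B(o,R)$ with $\liminf_{r\to0}r^{-d}\mu(B(x,r))=0$. By (2), every $x\in D$ has a radius $r\le1$ with $\mu(B(x,5r))\le\eta\lambda(B(x,r))$. The $5r$-covering lemma [7, Theorem 1.2] selects disjoint balls among these whose fivefold enlargements cover $D$. By separability there are countably many. Thus $\mu(D)\le\eta\lambda(B(o,R+1))$. Let $\eta\to0$ and then $R\to\infty$. ∎

The passage from a boundedness principle to a weak type bound for a ratio of potentials is known in potential theory; compare Quinn and Verbitsky [15]. We give a direct argument, which needs no symmetry of the kernel.

**PROOF OF THEOREM 1.** Let $D$ be the set in (6). As $U_h|f|(x)$ is right continuous in $h$, the supremum may be taken over rational $h$. Hence $D$ is Borel, and there is a Borel function $h(x)$ on $D$ with $U_{h(x)}|f|(x)>s$. Put $u(x)=u_{h(x)}(x)$ and $D_j=\{x\in D:u(x)\ge1/j\}$. For Borel $E\subset D_j$ define

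$$\Phi_E(y)=\int_E\frac{K_{h(x)}(x,y)}{u(x)}\,\mu(dx).$$

Suppose $\mu(D_j)>0$. Since $\int\Phi_{D_j}\,d\mu=\mu(D_j)$, Markov's inequality gives $\mu\{\Phi_{D_j}>2\}\le\mu(D_j)/2$. There is therefore a closed set $E\subset D_j\cap\{\Phi_{D_j}\le2\}$ with $\mu(E)\ge\mu(D_j)/3$. On $E$ we have $\Phi_E\le2$, so $\Phi_E\le2C_1$ everywhere by Lemma 1. Consequently

$$\frac s3\,\mu(D_j)\le\int_EU_{h(x)}|f|(x)\,\mu(dx)=\int\Phi_E|f|\,d\mu\le2C_1\int|f|\,d\mu.$$

Letting $j\to\infty$ proves (6).

Now assume (4), and let $x$ be as in Lemma 2. For $0<R\le1$, (8) gives

$$u_h(x)\ge c(x)R^dV(R/h).\tag{10}$$

The weight that $U_h$ gives to the complement of $B(x,R)$ is thus at most $q(R/h)/(c(x)R^d)$, which tends to zero with $h$. This proves (7) for bounded continuous functions.

If $g$ is such a function and $f\in L_1(\mu)$, it follows that

$$\limsup_{h\to0}U_h\big(|f-f(x)|\big)(x)\le\sup_{h>0}U_h|f-g|(x)+|f(x)-g(x)|.$$

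By (6), the right side exceeds $2s$ on a subset of $A$ of measure at most $(C+1)s^{-1}\int|f-g|\,d\mu$. Bounded continuous functions are dense in $L_1(\mu)$, and (7) follows. ∎

## 3. Consistency

In this section $A$ is $d$-homogeneous and $H$ satisfies (4) and (5). If $S$ is a countable union of such sets, the conclusions hold at almost all points of $S$. Recall that $\xi_n\to\xi$ *completely* if $\sum_nP\{|\xi_n-\xi|>s\}<\infty$ for every $s>0$.

**THEOREM 2.** *Let $E|Y|<\infty$ and let (1) hold. Then $m_n(x)\to m(x)$ in probability for almost all $(\mu)$ $x\in A$. The convergence is complete if, in addition, $Y$ is bounded and $\sum_n\exp(-\alpha nh^d(n))<\infty$ for every $\alpha>0$.*

With Theorem 1 available, the random error can be treated as in [5]. We state the result in a form that allows the bandwidth to depend on $x$. Put

$$G_n(h)=\frac1{nu_h(x)}\sum_{i=1}^nY_iK_h(x,X_i).$$

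**LEMMA 3.** *Let $E|Y|<\infty$. Almost every $x\in A$ has the following property. For every nonrandom sequence $h=h(n)\to0$ with $nu_h(x)\to\infty$, we have $G_n(h)\to m(x)$ in probability. The convergence is complete if $Y$ is bounded and $\sum_n\exp(-\alpha nu_h(x))<\infty$ for every $\alpha>0$.*

**PROOF.** For positive integers $L$, let $g_L(x)=E\{|Y|I_{\{|Y|>L\}}\mid X=x\}$. At almost every $x\in A$, (7) holds for $m$ and for all $g_L$, and $g_L(x)\to0$ as $L\to\infty$. Fix such an $x$. Then $EG_n(h)=U_hm(x)\to m(x)$.

Split $G_n(h)-EG_n(h)$ into two centered sums, corresponding to $|Y_i|\le L$ and $|Y_i|>L$. As $K_h^2\le K_h$, the first has variance at most $L^2/(nu_h(x))\to0$. The second has mean absolute value at most $2U_hg_L(x)\to2g_L(x)$. Letting $n\to\infty$ and then $L\to\infty$ proves the first assertion.

If $|Y|\le\gamma$, Bernstein's inequality gives

$$P\{|G_n(h)-EG_n(h)|>s\}\le2\exp\Big(-\frac{nu_h(x)s^2}{2\gamma(\gamma+s)}\Big),$$

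which proves the second. ∎

**PROOF OF THEOREM 2.** Taking $R=h\le1$ in (10) gives $u_h(x)\ge c(x)V(1)h^d$. The estimate is the ratio of $G_n(h)$ to the same expression with $Y\equiv1$. Apply Lemma 3 to both. ∎

The exponent $d$ can be removed from the choice of bandwidth. Let $H$ be continuous, let $0<k=k(n)<n$, and put

$$\hat h=\inf\Big\{h>0:\sum_{i=1}^nK_h(x,X_i)\ge k\Big\}.$$

Denote by $\hat m_n(x)$ the estimate with bandwidth $\hat h$, where $K_0(x,y)=I_{\{x=y\}}$. With the window in place of $H$, this would be the $k$-nearest neighbor estimate with all ties included.

**THEOREM 3.** *Let $H$ be continuous, $E|Y|<\infty$, $k\to\infty$ and $k/n\to0$. Then $\hat m_n(x)\to m(x)$ in probability for almost all $(\mu)$ $x\in A$. The convergence is complete if $Y$ is bounded and $k/\log n\to\infty$.*

**PROOF.** If $x$ is an atom of $\mu$, then $\hat h=0$ outside an event of exponentially small probability. The assertions follow from the law of large numbers and Hoeffding's inequality.

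Let $x$ not be an atom. By linearity we may assume $Y\ge0$. By (4), $H(t)\to0$ as $t\to\infty$. Hence $\sum_iK_{\hat h}(x,X_i)=k$ almost surely, and $u_h(x)$ is a positive, continuous, nondecreasing function of $h$ with limits $0$ and $1$.

Fix $\eta\in(0,1)$. For large $n$ choose $h^\pm$ with $nu_{h^\pm}(x)=(1\pm\eta)k$. Then $h^\pm\to0$. Lemma 3 with $Y\equiv1$ shows that $h^-\le\hat h\le h^+$ with probability tending to one. On this event, since $K_h$ is nondecreasing in $h$,

$$(1-\eta)G_n(h^-)\le\hat m_n(x)\le(1+\eta)G_n(h^+).$$

Apply Lemma 3 again and let $\eta\to0$. Under the additional assumptions, all the exceptional probabilities are summable. ∎

## 4. Necessity of the conditions

Fix $\theta\in[1/2,1)$, as close to $1$ as desired, and a bandwidth sequence with

$$h(n)\to0,\qquad h(n+1)/h(n)\to1.\tag{11}$$

Call the estimate *stable* on $(S,\rho)$ if the following holds for every metric $\rho'$ with $\theta\rho\le\rho'\le\rho$. Whenever $E|Y|<\infty$, the estimate $m_n(x)$ computed with $\rho'$ converges to $m(x)$ in probability for almost all $(\mu)$ $x$.

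A space of positive diameter is *Ahlfors $d$-regular* if it carries a measure $\lambda$ with $c^{-1}r^d\le\lambda(B(x,r))\le cr^d$ for all $x$ and all finite $r\in(0,\operatorname{diam}S]$. Euclidean space is an example, and Cantor spaces provide complete examples for every $d>0$.

**THEOREM 4.** *Let $S$ be complete and Ahlfors $d$-regular, and let (1) and (11) hold. The estimate is stable on $S$ if and only if $H$ satisfies (4) and (5).*

For such bandwidths, then, (4) and (5) describe exactly the kernels that are consistent for all distributions on all $d$-homogeneous spaces.

**THEOREM 5.** *Let $S$ be complete and separable, and let (11) hold. Suppose that, for every $d>0$, the bandwidths satisfy (1) and the kernel satisfies (5) and $t^dH(t)\to0$. The estimate is stable on $S$ if and only if $S$ is a countable union of doubling sets.*

The sequence $h(n)=1/\log(n+1)$ is admissible in Theorem 5.

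Both converses come from one construction, in which a point of small mass is brought slightly closer to many other points. Altering a metric in this way to destroy a covering property is an idea found in Preiss [14] and Le Donne and Rigot [9]. We need a version adapted to the kernel.

For $y\in S$ put

$$\rho_y(a,b)=\min\{\rho(a,b),\ \theta\rho(a,y)+\theta\rho(y,b)\}.$$

This is a metric, and $\theta\rho\le\rho_y\le\rho$. Fix $t_0>0$ with $H(2t_0)\ge1/2$.

An *$(\eta,\kappa)$-trap* consists of a point $y$, a finite set $Z$ not containing $y$, positive weights $p_z$ summing to one, and numbers $t_z\ge t_0$, $z\in Z$, such that

$$\sum_{z'\in Z}p_{z'}H\Big(\frac{\rho_y(z,z')}{\kappa h_z}\Big)\le\eta H(t_z)\quad\text{for all }z\in Z,\qquad\text{where } h_z=\frac{\theta\rho(z,y)}{t_z}.\tag{12}$$

The term $z'=z$ shows that $H(t_z)>0$. Thus, seen from $z$ at a suitable bandwidth, $y$ receives much more weight than an average point of $Z$.

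**LEMMA 4.** *Let $S$ be complete, let $F\subset S$ be nonempty and closed, and let (11) hold. Suppose that for every $\eta\in(0,1/2)$ there are $\kappa\in(1,2]$ and $N$ such that every ball centered in $F$ contains an $(\eta,\kappa)$-trap with $Z\subset F$ and $|Z|\le N$. Then the estimate is not stable. It fails on a set of probability $1/2$ for a distribution with $Y=m(X)\in\{0,1\}$.*

**PROOF.** Let $\kappa_j$ and $N_j$ correspond to $\eta_j=4^{-j}$. We build a list of closed balls centered in $F$, called cells, starting from any one such ball.

At step $j$ take the $j$th cell $Q_j=B(o_j,R_j)$. Choose an $(\eta_j,\kappa_j)$-trap $(y_j,Z_j)$ in a smaller ball $B(o_j,r_j)$. Then append to the list the children $B(z,s_j)$, $z\in Z_j$, of $Q_j$. The radius $r_j$ is taken so small that:

(a) $r_j\le\theta R_j/4$;

(b) $2r_j\le\theta\rho(z,y_i)$ and $2N_jr_j\le2^{-j}s_i$ for all $i<j$ and $z\in Z_i$;

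(c) for each $0<v\le2r_j/t_0$, the interval $[\kappa_j^{1/3}v,\kappa_j^{2/3}v]$ contains some $h(n)$ with $n\ge4^j$.

Requirement (c) can be met because of (11). After the trap is chosen, take $s_j\in(0,r_j]$ so small that, for all $z\in Z_j$ and all $z'\in Z_j\setminus\{z\}$,

$$\theta\rho(z,y_j)+s_j\le\kappa_j^{1/3}\theta\rho(z,y_j),\qquad\rho_{y_j}(z,z')-3s_j\ge\kappa_j^{-1/3}\rho_{y_j}(z,z').\tag{13}$$

The children of $Q_j$ are then disjoint, lie in $Q_j$, and do not contain $y_j$.

Descend at random from the first cell, choosing children with the probabilities $p_z$. By completeness the chosen cells shrink to a point. Let $\mu_0$ be its distribution, and let $T$ be the compact set of all possible limit points. No $y_j$ belongs to $T$. Put

$$\mu=\tfrac12\mu_0+\tfrac12\sum_{j\ge1}2^{-j}\delta_{y_j},\qquad Y=I_{\{X\notin T\}}.$$

Call the pairs $\{y_j,z\}$, $z\in Z_j$, the shortcuts of order $j$. A step from $a$ to $b$ costs $\theta\rho(a,b)$ if $\{a,b\}$ is a shortcut, and $\rho(a,b)$ otherwise. Let $\rho'(a,b)$ be the infimum of the costs of finite chains from $a$ to $b$. Then $\rho'$ is a metric with $\theta\rho\le\rho'\le\rho$. In the rest of the proof $K_h$ is computed with $\rho'$, while balls still refer to $\rho$.

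Fix $x\in T$. It lies in infinitely many cells $Q_j$. For such a $j$, let $B(z,s_j)$ be the child containing $x$. By (c) there is $n=n_j\ge4^j$ with

$$\kappa_j^{1/3}h_z\le h=h(n)\le\kappa_j^{2/3}h_z.$$

The first inequality in (13) gives $\rho'(x,y_j)\le t_zh$, so

$$K_h(x,y_j)\ge H(t_z).\tag{14}$$

Next let $x'\in B(z',s_j)$ with $z'\ne z$, and consider a chain from $x$ to $x'$ without repeated points. If it uses a shortcut of order less than $j$, then by (b) its cost is at least $2r_j\ge\rho_{y_j}(z,z')$. Otherwise, each of its steps costs at least its $\rho_{y_j}$-length, except for shortcuts of order greater than $j$. By (b), these have total length at most $\sum_{i>j}2N_ir_i\le s_j$. In both cases the cost is at least $\rho_{y_j}(z,z')-3s_j$. Hence, by (13),

$$K_h(x,x')\le H\big(\rho_{y_j}(z,z')/(\kappa_jh_z)\big).\tag{15}$$

This bound is trivial when $z'=z$.

Finally, if $x'\notin Q_j$, then (a) gives $\rho'(x,x')\ge\theta(R_j-2r_j)\ge2r_j$. For such $x'$, (15) holds with every $z'\in Z_j$, and so $K_h(x,x')\le\eta_jH(t_z)$ by (12). Since $\mu_0(B(z',s_j))\le p_{z'}$, another application of (12) yields

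$$\int K_h(x,x')\,\mu_0(dx')\le2\cdot4^{-j}H(t_z).$$

The observations with $Y_i=0$ therefore have total weight of expectation at most $n4^{-j}H(t_z)$. On the other hand, with probability tending to one as $j\to\infty$, at least $n2^{-j-2}$ observations equal $y_j$. By (14), those with $Y_i=1$ then have total weight at least $n2^{-j-2}H(t_z)$. Markov's inequality shows that $m_{n_j}(x)\to1$ in probability. But $m(x)=0$, and $\mu(T)=1/2$. ∎

**PROOF OF THEOREM 4.** The space is $d$-homogeneous under every admissible $\rho'$, so sufficiency follows from Theorem 2.

For necessity, use regularity to fix $b\in(0,1)$ such that each shell

$$W(y,r)=\{z:br\le\rho(z,y)\le r\},\qquad r\le\operatorname{diam}S,$$

has $\lambda$-measure at least $r^d/(2c)$.

*Suppose that (4) fails.* Let $\mu$ be the normalized restriction of $\lambda$ to a ball $B(y,R)$ with $2R\le\operatorname{diam}S$. Let $Y$ be the indicator of $X\in W(y,R)$. For $x\in B(y,bR/2)$ we have $m(x)=0$. The numerator of $U_hm(x)$ is at least a positive multiple of $H(2R/h)$. By the reversed form of (8), $u_h(x)$ is at most a multiple of $V(2R/h)$. Thus $U_hm(x)\ge c'q(2R/h)$ with $c'>0$.

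Since $q(t')\ge2^{-d}q(t)$ for $t/2\le t'\le t$, (11) implies $\limsup_nU_{h(n)}m(x)>0$. Moreover $nu_h(x)\to\infty$ by (1), so $m_n(x)-U_hm(x)\to0$ in probability by Chebyshev's inequality. The estimate is therefore inconsistent on a set of positive measure.

*Suppose that (5) fails.* We verify the hypothesis of Lemma 4 with $F=S$. Choose $\Lambda$ so large that

$$b\Lambda\ge2,\qquad1-(b\Lambda)^{-1}\ge\theta(1+b/\Lambda),$$

and put $\delta_l=b\Lambda^{-l}/2$ for $l\ge1$. Let $\varepsilon\in(0,1/2)$. Since $\omega_\varepsilon$ is monotone, $\sum_l\omega_\varepsilon(\delta_l)=\infty$. We can therefore find $L$ and $t_1,\dots,t_L$ such that

$$H((1+\delta_l)t_l)<\varepsilon H(t_l),\qquad J:=\sum_{l=1}^Lq(t_l)\ge1/\varepsilon.$$

The first inequality forces $t_l>t_0$. Choose $\kappa\in(1,2]$ and $\xi\in(0,1)$ such that

$$\kappa(1+\delta_l)\le1+2\delta_l,\qquad\xi^d\le V(t_l),\qquad l\le L.$$

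Given a ball with center $y$, put $r_l=\Lambda^lr$. Take $r$ so small that $r_L$ exceeds neither the radius of the ball nor $\operatorname{diam}S$. Let $Z^l$ be a maximal subset of $W(y,r_l)$ with mutual distances greater than $\xi r_l$, and let $\pi_l$ be the uniform distribution on $Z^l$. Comparison of volumes shows that $|Z^l|$ lies between two positive multiples of $\xi^{-d}$. It also shows that, for $z\in Z^l$ and all $s>0$,

$$\pi_l\{z\}\le C_3\xi^d,\qquad\pi_l(B(z,s)\setminus\{z\})\le C_3\big(s/(2r_l)\big)^d,\tag{16}$$

where $C_3$ depends only on $c$ and $d$. Let $Z=\bigcup_lZ^l$ and $p=\sum_lq(t_l)\pi_l/J$, and put $t_z=t_l$ for $z\in Z^l$.

Fix $z\in Z^l$. We first bound the part of the sum in (12) coming from $Z^l$. We have $\rho_y\ge\theta\rho$ and $2\theta r_l/(\kappa h_z)\ge t_l$. By (16) and the reversed form of (8), this part is at most

$$\frac{q(t_l)}J\,C_3\big(\xi^d+V(t_l)\big)\le2C_3\varepsilon H(t_l).$$

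Now let $z'\in Z\setminus Z^l$. Then $\rho(z',y)\ge br\ge2\delta_l\rho(z,y)$. Also, by the choice of $\Lambda$,

$$\rho(z,z')\ge|\rho(z,y)-\rho(z',y)|\ge\big(1-(b\Lambda)^{-1}\big)\rho(z,y)\ge\theta(1+2\delta_l)\rho(z,y).$$

Both terms in the definition of $\rho_y(z,z')$ are thus at least $\theta(1+2\delta_l)\rho(z,y)$. It follows that $\rho_y(z,z')/(\kappa h_z)\ge(1+\delta_l)t_l$. These points contribute at most $\varepsilon H(t_l)$ in total.

So (12) holds if $\varepsilon=\eta/(2C_3+1)$. Neither $\kappa$ nor the bound on $|Z|$ depends on the given ball, and Lemma 4 applies. ∎

**PROOF OF THEOREM 5.** Suppose that $S$ is a countable union of doubling sets. Under any admissible $\rho'$ their closures are complete and doubling. By [11], each closure is $d$-homogeneous for some $d$, and Theorem 2 applies to it.

Suppose now that $S$ is not such a union. Let $O$ be the union of all open sets that are countable unions of doubling sets. By separability, $O$ is itself a countable union of doubling sets. Hence $F=S\setminus O$ is closed and nonempty. No nonempty relatively open subset of $F$ is doubling, for otherwise $O$ could be enlarged.

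Let $\eta\in(0,1/2)$ and $\kappa=\theta^{-1/3}$. There is $t\ge t_0$ with $H(\kappa t)<\eta H(t)/2$, since otherwise $H$ would have a polynomial lower bound at infinity. Take an integer $N\ge2/(\eta H(t))$.

Consider any ball centered in $F$. Its intersection with $F$ is not doubling. It therefore contains arbitrarily large finite sets in which the largest distance is at most four times the smallest. Color each pair according to its distance, using a fixed number of intervals whose endpoints have ratio at most $\kappa$. Ramsey's theorem gives $N+1$ points with all mutual distances in some interval $[s,\kappa s]$.

Call one of these points $y$, and let the others form $Z$, with $p_z=1/N$ and $t_z=t$. Since $\theta\ge1/2$, we have $\rho_y(z,z')\ge s$ for $z\ne z'$. Also $h_z\le\theta\kappa s/t$, so $\rho_y(z,z')/(\kappa h_z)\ge\kappa t$. The sum in (12) is at most $1/N+H(\kappa t)\le\eta H(t)$. Lemma 4 completes the proof. ∎

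## 5. Conclusion

Condition (5) is easy to check in the usual cases.

- For $H(t)=\exp(-t^\beta)$, $\beta>0$, a steep fall requires $t\ge c\delta^{-1/\beta}$. Hence $\omega_\varepsilon(\delta)$ tends to zero faster than any power of $\delta$, for every $d$.
- If $H(2t)\ge cH(t)$ for all $t$, then $\omega_\varepsilon=0$ on $(0,1]$ for $\varepsilon<c$. Together with the preceding case, this covers all four examples in [5], including the nonintegrable one.
- If $H$ vanishes beyond $1$ and has modulus of continuity $w$, then $\omega_{1/2}(\delta)\le2w(\delta)/V(1)$. The triangular, Epanechnikov and tricube kernels therefore satisfy (5) for every $d$.
- For $H(t)=(\log(e/(1-t)))^{-a}$ on $[0,1)$, $a>0$, extended by zero, $\omega_\varepsilon(\delta)$ is of order $(\log(1/\delta))^{-a}$ when $\varepsilon$ is small. Thus (5) holds exactly when $a>1$, and continuity alone is not enough.
- For the window, $\omega_\varepsilon\equiv1$.

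If $H$ has bounded support, $U_h$ is a mixture of averages over small balls. Then (7) also holds wherever balls differentiate all measures, and the proof of Theorem 3 uses no other property of the space. In view of [13], the Epanechnikov version of $\hat m_n$ is consistent on every complete separable space on which the $k$-nearest neighbor rule is universally consistent. By Theorem 3 it is also consistent on all Carnot groups.

The method does not require the kernel to be a function of the distance.

**PROPOSITION.** *Let $A$ be $d$-homogeneous, and let $H$ decrease faster than every power. Let $K_h(x,y)$ be Borel in $(x,y)$ and continuous in $h$. Suppose that, for some $c,C,\alpha>0$ and $b\ge1$,*

$$cH(b\rho(x,y)/h)\le K_h(x,y)\le H(\rho(x,y)/h),\qquad|K_h(x,y)-K_h(x,y')|\le C(\rho(y,y')/h)^\alpha.$$

*Then Theorems 1 and 2 hold for this kernel, without assumptions (4) and (5).*

**PROOF.** In the proof of Lemma 1, choose the $z_j$ at mutual distances greater than $r/b$. Each center of the first class then satisfies $K_{h(x)}(x,y)\le c^{-1}K_{h(x)}(x,z_j)$ for some $j$. Take $\varepsilon=1/2$. For a center of the third class, the Hölder bound gives $K_{h(x)}(x,y)\le2C(2^{1-l}t)^\alpha$. Taking the geometric mean with the bound $H(t)$, we obtain

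$$K_{h(x)}(x,y)\le C'2^{-l\alpha/2}t^{\alpha/2}H(t)^{1/2}\le C''2^{-l\alpha/2}V(bt).$$

This replaces (9). By the lower bound on the kernel, $V(bt)$ is at most $C_2/c$ times the $\lambda$-average of $K_{h(x)}(x,\cdot)$ over $B_l$. The coefficients $2^{-l\alpha/2}$ are summable, so Lemma 1 and (6) follow as before.

At almost every $x\in A$, $u_h(x)$ is at least a positive multiple of $h^d$ for $h\le1$. The normalized weight outside $B(x,R)$ is therefore $O(h^{-d}H(R/h))$, which tends to zero. The remaining steps are unchanged. ∎

A factor depending only on $x$ and $h$ cancels in $U_h$ and in $m_n$. The Proposition thus covers heat kernels with two-sided Gaussian bounds and the corresponding Hölder estimate, for example those of Carnot groups [17].

Theorem 5 concerns a metric together with its small perturbations. We do not give a geometric criterion for one fixed metric. Rules of a different type, based on Voronoi partitions, are Bayes risk consistent in all separable metric spaces; see Hanneke, Kontorovich, Sabato and Weiss [6].
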